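\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MW}{\overline{\mathcal{W}}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}
\title[An elementary proof of max-sliced Wasserstein concentration]{An elementary proof of max-sliced Wasserstein concentration on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han, Rush and Wiesel proved concentration and expectation bounds for the max-sliced Wasserstein distance $\MW_p$ between a probability measure and its empirical measure. They treat $\R^d$ under a moment of order $s>2p$, and then reproducing kernel Hilbert spaces with exponentially or polynomially decaying eigenvalues. We obtain all of these bounds from one inequality with a short elementary proof. The inequality holds on every separable Hilbert space and involves no dimension, logarithm or eigenvalue. Its proof compares two sums of random signs, and uses neither Vapnik--Chervonenkis theory nor majorizing measures.
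\end{abstract}

\maketitle

\section{Introduction}

Optimal transport compares probability measures through the cost of moving one onto the other. For measures $\alpha,\beta$ on $\R$ and $p\in[1,\infty)$, this leads to the Wasserstein distance
\[
\W_p(\alpha,\beta)^p:=\inf_{\pi\in\Pi(\alpha,\beta)}\int|u-v|^p\,\pi(du,dv),
\]
where $\Pi(\alpha,\beta)$ is the set of couplings. Its high-dimensional analogue is hard to estimate from samples, and one remedy is to compare one-dimensional projections only. Given a probability measure $\mu$ on a separable real Hilbert space $\H$, let $\mu_\theta$ be its image under $x\mapsto\langle x,\theta\rangle$. The \emph{max-sliced Wasserstein distance} is
\[
\MW_p(\mu,\nu):=\sup_{\|\theta\|=1}\W_p(\mu_\theta,\nu_\theta).
\]

Let $\mu_n$ be the empirical measure of independent samples $X_1,\dots,X_n$ from $\mu$, and suppose that $M_s(\mu):=\int\|x\|^s\,\mu(dx)$ is finite for some $s>2p$. Han, Rush and Wiesel \cite{HRW} bound $\MW_p(\mu_n,\mu)^p$ in probability and in expectation. Up to logarithms, their rate on $\R^d$ is $\sqrt{d/n}$. On a reproducing kernel Hilbert space (RKHS), under a stronger moment condition, it is $n^{-1/2}$ for exponentially decaying eigenvalues and a slower power of $n$ for polynomially decaying ones.

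Their proof imports a truncation inequality and a uniform bound on distribution functions from \cite{ORVW}, and combines them with Vapnik--Chervonenkis ratio bounds for half-spaces. It then projects the RKHS onto $d$ eigenfunctions and tunes $d$ for each type of decay. This suggests a question.

\begin{tcolorbox}
Can one bound $\MW_p(\mu_n,\mu)$ by elementary means, directly on $\H$, without a detour through finite dimensions?
\end{tcolorbox}

We show that one can. With an explicit constant $C_{p,s}$, we prove for $\mu\ne\delta_0$ that
\begin{equation}\label{eq:main}
\E\exp\left(\frac{n\,\MW_p(\mu_n,\mu)^{2p}}{C_{p,s}^2\,\big(M_s(\mu)+M_s(\mu_n)\big)^{2p/s}}\right)\le2 .
\end{equation}
The concentration bounds of \cite{HRW} for $\MW_p$ follow by Markov's inequality, and the expectation bounds by Cauchy--Schwarz. In every case the rate improves to $n^{-1/2}$.

The idea is as follows. Duality and symmetrization lead to the supremum of $\sum_i\sigma_if(\langle x_i,\theta\rangle)$ over Lipschitz functions $f$ and unit vectors $\theta$, where the $\sigma_i$ are random signs. The difficulty is that $f$ and $\theta$ vary together. To separate them, we round $f$ on dyadic grids and attach fresh random signs to every possible rounding. A one-line identity then bounds the expected supremum by that of a sum of two processes. The first is linear in $\theta$ and is handled by Cauchy--Schwarz. The second depends only on $f$ and is handled by counting the roundings. The directions are never discretized, so the dimension never enters.

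\subsection{Related Work}

\textbf{Max-sliced Wasserstein distances.} Rates on $\R^d$ under light tails, functional inequalities or log-concavity appear in \cite{NWR,Lin,NSGK}. Apart from \cite{HRW}, the closest work is that of Boedihardjo \cite{Boe}. He proves the dimension-free expectation bound for $p=1$ under a moment of order $s>2$, and for all $p$ when the support is bounded. His proof uses Talagrand's majorizing measure theorem \cite{Tal} and covering numbers in a weighted norm. A corresponding tail bound for bounded kernels is given in \cite{WBX}. We are not aware of an earlier statement of \eqref{eq:main}.

\textbf{Complexity of composite classes.} Up to its constant, our key estimate, Lemma \ref{lem:ball}, is known from \cite[Lemma 2.5]{Boe} and from Chu and Raginsky \cite[Proposition 2]{CR}. The latter proof uses both majorizing measures and the Bednorz--Lata{\l}a theorem \cite{BL}. An earlier bound \cite[Theorem 4]{GRS} loses a factor $\log^{3/2}n$. As in \cite{Boe,CR}, we split an increment into a change of direction and a change of test function. Our contribution is the elementary comparison that replaces those two theorems.

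\textbf{Borrowed techniques.} Lemma \ref{lem:compare} is the argument behind Maurer's vector-contraction inequality \cite{Mau}, which extends one of Meir and Zhang \cite{MZ}. The count of rounded Lipschitz functions goes back to Kolmogorov and Tikhomirov \cite{KT}. Comparison processes built from independent variables on the cells of partitions are classical in the Gaussian theory, see \cite{Tal}. The signed power in Lemma \ref{lem:dual} is a standard device on the line, see \cite[Section 7]{BoL}, and dyadic splitting of tails is used for example in \cite{FG}. Our treatment of the random denominator in \eqref{eq:main} is in the spirit of Panchenko \cite{Pan}. All of these steps are proved below.

\subsection{Notation}
Measures are Borel, and $p\in[1,\infty)$ is fixed. We write $\Lip$ for the set of $1$-Lipschitz functions $f:\R\to\R$ with $f(0)=0$, and $\|f\|_\infty:=\max_{|t|\le1}|f(t)|$. The letter $\sigma$, with any indices, denotes independent uniform signs in $\{-1,1\}$. All suprema below are suprema of continuous functions of the sample, hence measurable.

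\subsection{Organization of the paper}
Section \ref{sec:rkhs} describes the RKHS setting. The results are stated in Sections \ref{sec:main} and \ref{sec:L2}, and proved in Section \ref{sec:proofs}.

\section{Reproducing Kernel Hilbert spaces}\label{sec:rkhs}

This section is needed only for the comparison with \cite{HRW}. The infinite dimensional spaces considered there have the form
\[
\H=\Big\{x\in L^2:\ \|x\|^2:=\sum_{j\ge1}\lambda_j^{-1}\langle x,\psi_j\rangle_{L^2}^2<\infty\Big\},
\]
where $\lambda_1\ge\lambda_2\ge\dots>0$ are the eigenvalues of the kernel and $(\psi_j)$ is an orthonormal basis of eigenfunctions. Their moment condition is
\begin{equation}\label{eq:weighted}
\widetilde M_s(\mu):=\int\Big(\sum_{j\ge1}\lambda_j^{-2}\langle x,\psi_j\rangle_{L^2}^2\Big)^{s/2}\mu(dx)<\infty\quad\text{for some }s>2p.
\end{equation}
Such a space is separable, and $\lambda_j^{-1}\le\lambda_1\lambda_j^{-2}$ gives $M_s(\mu)\le\lambda_1^{s/2}\widetilde M_s(\mu)<\infty$. We use nothing else about it.

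\section{Main results}\label{sec:main}

Our only hypothesis is the following.

\begin{assumption}\label{ass}
$\H$ is a separable real Hilbert space, and $M_s(\mu)<\infty$ for some $s>2p$.
\end{assumption}

We fix the constants
\[
K:=\frac{172\,ps}{s-2p},\qquad C_{p,s}:=5\cdot2^{p-1}K .
\]

\begin{theorem}[Concentration of $\MW_p$]\label{thm:conc}
Let Assumption \ref{ass} hold and $\mu\neq\delta_0$. Then \eqref{eq:main} holds for every $n\ge1$. In particular, for all $\epsilon>0$,
\[
\P\Big(\MW_p(\mu_n,\mu)^p\ge C_{p,s}\big(M_s(\mu)+M_s(\mu_n)\big)^{p/s}\epsilon\Big)\le2e^{-n\epsilon^2}.
\]
\end{theorem}

\begin{theorem}[Expectation of $\MW_p$]\label{thm:exp}
Let Assumption \ref{ass} hold. Then for every $n\ge1$,
\[
\E\big[\MW_p(\mu_n,\mu)^p\big]\le\frac{2C_{p,s}\,M_s(\mu)^{p/s}}{\sqrt n}.
\]
\end{theorem}

The rate is optimal. If $\mu=\frac12(\delta_0+\delta_x)$ with $\|x\|=1$, then $\MW_p(\mu_n,\mu)^p=|\mu_n(\{x\})-\frac12|$, which has mean of order $n^{-1/2}$.

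We now record the bounds of \cite{HRW} in their original form. They hold for all $n\ge1$ and $\epsilon,\tilde\epsilon>0$, and we abbreviate
\begin{gather*}
W:=\MW_p(\mu_n,\mu)^p,\qquad L:=\log(2n+1),\qquad M:=M_s(\mu)\vee M_s(\mu_n),\\
c:=2C_{p,s},\qquad C:=c\,M_s(\mu)^{p/s}.
\end{gather*}

\subsection{The finite dimensional case}

\begin{corollary}[{\cite[Theorem 3.2, Corollary 3.3, Theorem 3.5]{HRW}}]\label{cor:fin}
If $\H=\R^d$ and Assumption \ref{ass} holds, then
\begin{gather}
\P\Big(W\ge cL^{\frac ps}\Big[\sqrt{d/n}+(1+\sqrt M)\epsilon\Big]\Big)\le e^{-\frac{n\epsilon^2}2}+8e^{L[2(d+1)-\frac{n\epsilon^2}{64}]},\label{eq:fin1}\\
\P\Big(W\ge cL^{\frac ps}\Big[\sqrt{d/n}+\big(1+\sqrt{M_s(\mu)+\tilde\epsilon}\big)\epsilon\Big]\Big)\le9e^{2(d+1)L-\frac{n\epsilon^2}{64}}+\frac{2M_s(\mu)}{\tilde\epsilon},\label{eq:fin2}
\end{gather}
and $\E[W]\le CL^{\frac ps+\frac12}\sqrt{d/n}$.
\end{corollary}

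\subsection{Exponential decay}

\begin{corollary}[{\cite[Theorems 3.9 and 3.10]{HRW}}]\label{cor:expo}
If \eqref{eq:weighted} holds and $\lambda_j=O(e^{-aj^\gamma})$ with $a,\gamma>0$, then
\[
\P\Big(W\ge cL^{\frac ps+\frac1{2\gamma}}\Big[n^{-\frac12}+(2+\sqrt M)\epsilon\Big]\Big)\le2e^{cL^{1+1/\gamma}-\frac{n\epsilon^2}{64}}+2(n\epsilon^2)^{-\frac s{2p}},
\]
and $\E[W]\le CL^{\frac ps+\frac12+\frac1\gamma}\,n^{-\frac12}$.
\end{corollary}

\subsection{Polynomial decay}

\begin{corollary}[{\cite[Theorems 3.14 and 3.15]{HRW}}]\label{cor:poly}
If \eqref{eq:weighted} holds and $\lambda_j=O(j^{-\gamma})$ with $\gamma>1$, then, with $\kappa:=1/(1+p\gamma)$,
\[
\P\Big(W\ge cL^{\frac ps}n^{\frac\kappa2}\Big[n^{-\frac12}+(2+\sqrt M)\epsilon\Big]\Big)\le2e^{4n^\kappa L-\frac{n\epsilon^2}{64}}+2\epsilon^{-\frac sp}n^{-\frac{s\gamma\kappa}2},
\]
and $\E[W]\le CL^{\frac ps}n^{-\frac12+\frac1{2p\gamma}}\le CL^{\frac ps+\frac12}n^{-\frac12+\kappa}$.
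\end{corollary}

These last two theorems are stated differently in Sections 3.3 and 6.5 of \cite{HRW}, and Corollary \ref{cor:poly} covers both versions. The decay conditions are included only to match the original statements. The uniform ratio bounds in \cite{HRW} concern a different quantity, and we neither use nor reprove them.

\section{Rates in $L^2$-spaces}\label{sec:L2}

In \cite[Section 4]{HRW}, the same bounds are transferred to an $L^2$-space with orthonormal basis $(\psi_j)$. The hypothesis is \eqref{eq:weighted} with a decreasing sequence $(\tau_j)$ in place of $(\lambda_j)$. Since $\|x\|_{L^2}^2\le\tau_1^2\sum_j\tau_j^{-2}\langle x,\psi_j\rangle_{L^2}^2$, it implies Assumption \ref{ass} for $\H=L^2$. Theorems \ref{thm:conc} and \ref{thm:exp} therefore cover this case too, whatever the decay of $(\tau_j)$.

\section{Proofs}\label{sec:proofs}

We quote three textbook facts.

\begin{itemize}
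\item[(A)] \emph{Kantorovich--Rubinstein duality} \cite[Remark 6.5]{Vil}. For probability measures $\alpha,\beta$ on $\R$ with finite first moments, $\W_1(\alpha,\beta)=\sup_{f\in\Lip}\int f\,d(\alpha-\beta)$.
\item[(B)] \emph{Maxima of finitely many sums} \cite[Section 2.5]{BLM}. If each of $Z_1,\dots,Z_N$ is a sum of $m$ independent uniform signs, then $\E\max_jZ_j\le\sqrt{2m\log N}$.
\item[(C)] \emph{McDiarmid's inequality} \cite[Theorem 6.2]{BLM}. Let $Z$ be a function of $\sigma_1,\dots,\sigma_n$ that changes by at most $c_i$ when $\sigma_i$ is flipped. If $v>0$ and $\sum_ic_i^2\le v$, then $\P(Z>\E Z+t)\le e^{-2t^2/v}$ for all $t\ge0$.
\end{itemize}

\subsection{Two auxiliary results on random signs}

\begin{lemma}\label{lem:compare}
Let $I$ be a finite set and $a_1,\dots,a_m\in\R^I$. Let $\xi_1,\dots,\xi_m$ be independent integrable random vectors in $\R^I$ such that $\xi_i$ and $-\xi_i$ have the same law. If
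\[
|a_i(t)-a_i(u)|\le\E|\xi_i(t)-\xi_i(u)|\qquad\text{for all }i\text{ and all }t,u\in I,
\]
then $\E\max_{t}\sum_i\sigma_ia_i(t)\le\E\max_{t}\sum_i\xi_i(t)$.
\end{lemma}

\begin{proof}
For any $b,z\in\R^I$,
\[
\max(b+z)+\max(b-z)=\max_{t,u\in I}\big\{b(t)+b(u)+|z(t)-z(u)|\big\}.
\]
Using this identity for $z=a_i$ and for $z=\xi_i$, we get
\[
2\,\E\max(b+\sigma_ia_i)\le\max_{t,u\in I}\E\big[b(t)+b(u)+|\xi_i(t)-\xi_i(u)|\big]\le2\,\E\max(b+\xi_i).
\]
Take $(\sigma_i)$ independent of $(\xi_i)$. Now replace $\sigma_ia_i$ by $\xi_i$ one index at a time, conditioning on the sum $b$ of the other terms.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:ball}
If $x_1,\dots,x_m\in\H$ have norm at most $1$, then
\[
\E\sup_{f\in\Lip,\ \|\theta\|=1}\ \sum_{i=1}^m\sigma_if(\langle x_i,\theta\rangle)\le43\sqrt m.
\]
\end{lemma}

\begin{proof}
For $k\ge1$, give $f\in\Lip$ the label
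\[
\ell_k(f):=\big(\lfloor2^kf(j2^{-k})\rfloor\big)_{j=-2^k}^{2^k}.
\]
Its middle entry is $0$ and neighbouring entries differ by at most $1$, so at most $3^{2^{k+1}}$ labels occur. If $\ell_k(f)=\ell_k(h)$, then $|f-h|\le2^{-k}$ at the grid points. Every point of $[-1,1]$ is within $2^{-k-1}$ of a grid point, so
\begin{equation}\label{eq:label}
\ell_k(f)=\ell_k(h)\quad\Longrightarrow\quad\|f-h\|_\infty\le2^{1-k}.
\end{equation}

Take independent signs $\sigma_{i,0}$ and $\sigma_{i,k,\ell}$, where $\ell$ runs over the labels of level $k$, and set
\[
\xi_i(f,\theta):=2\sigma_{i,0}\langle x_i,\theta\rangle+\sum_{k\ge1}2^{3-k}\sigma_{i,k,\ell_k(f)} .
\]
The processes $\xi_1,\dots,\xi_m$ are independent, symmetric and bounded. Their increments
\[
\xi_i(f,\theta)-\xi_i(h,\eta)=2\sigma_{i,0}\langle x_i,\theta-\eta\rangle+\sum_{k\ge1}2^{3-k}\big(\sigma_{i,k,\ell_k(f)}-\sigma_{i,k,\ell_k(h)}\big)
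\]
are sums of independent centred terms. By conditional Jensen, the $L^1$-norm of such a sum is at least that of any one term. The first term has $L^1$-norm $2|\langle x_i,\theta-\eta\rangle|$. We always have $\|f-h\|_\infty\le2$, and if this norm is positive, we pick $k\ge1$ with $2^{1-k}<\|f-h\|_\infty\le2^{2-k}$. By \eqref{eq:label}, the two signs in the term of level $k$ are then independent, so that term has $L^1$-norm $2^{3-k}\ge2\|f-h\|_\infty$. Averaging the two lower bounds gives
\[
\E|\xi_i(f,\theta)-\xi_i(h,\eta)|\ge|\langle x_i,\theta-\eta\rangle|+\|f-h\|_\infty\ge|f(\langle x_i,\theta\rangle)-h(\langle x_i,\eta\rangle)|.
\]

As $(\sigma_1,\dots,\sigma_m)$ takes finitely many values, it suffices to bound the expected maximum over an arbitrary finite set $I$ of pairs $(f,\theta)$. By Lemma \ref{lem:compare}, this is at most
\[
\E\max_I\sum_i\xi_i\le2\,\E\Big\|\sum_i\sigma_{i,0}x_i\Big\|+\sum_{k\ge1}2^{3-k}\,\E\max_\ell\sum_i\sigma_{i,k,\ell}.
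\]
Using $\E\|\sum_i\sigma_{i,0}x_i\|^2=\sum_i\|x_i\|^2\le m$ and (B), we bound the right side by
\[
2\sqrt m+\sum_{k\ge1}2^{3-k}\sqrt{2m\,2^{k+1}\log3}=\Big(2+\frac{16\sqrt{\log3}}{\sqrt2-1}\Big)\sqrt m\le43\sqrt m.\qedhere
\]
\end{proof}

\subsection{General $p$ and unbounded samples}

Let $\rho(t):=\operatorname{sgn}(t)|t|^p$ and
\[
\Phi:=\big\{x\mapsto f(\rho(\langle x,\theta\rangle)):\ f\in\Lip,\ \|\theta\|=1\big\}.
\]
Then $0\in\Phi$, and $|\phi(x)|\le\|x\|^p$ for every $\phi\in\Phi$.

\begin{lemma}\label{lem:dual}
If $\mu,\nu$ have finite $p$th moments, then $\MW_p(\nu,\mu)^p\le2^{p-1}\sup_{\phi\in\Phi}\int\phi\,d(\nu-\mu)$.
\end{lemma}

\begin{proof}
For real $u,v$ we have $|u-v|^p\le2^{p-1}|\rho(u)-\rho(v)|$. This follows from superadditivity of $t\mapsto t^p$ on $[0,\infty)$ if $uv\ge0$, and from its convexity if $uv<0$. As $\rho$ is a homeomorphism of $\R$, every coupling of the image measures $\rho_\#\nu_\theta$ and $\rho_\#\mu_\theta$ comes from a coupling of $\nu_\theta$ and $\mu_\theta$. Hence $\W_p(\nu_\theta,\mu_\theta)^p\le2^{p-1}\W_1(\rho_\#\nu_\theta,\rho_\#\mu_\theta)$. Apply (A) and take the supremum over $\theta$.
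\end{proof}

\begin{lemma}\label{lem:blocks}
Let $s>2p$, $x_1,\dots,x_n\in\H$ and $S:=\sum_i\|x_i\|^s$. Then
\[
\E\sup_{\phi\in\Phi}\sum_{i=1}^n\sigma_i\phi(x_i)\le K\sqrt n\,(S/n)^{p/s}.
\]
\end{lemma}

\begin{proof}
For $r>0$ and $f\in\Lip$, the function $t\mapsto f(\rho(rt))/(pr^p)$ is $1$-Lipschitz on $[-1,1]$ and vanishes at $0$, so it agrees on $[-1,1]$ with an element of $\Lip$. By Lemma \ref{lem:ball} applied to the points $x_i/r$, a block of at most $m$ points of norm at most $r$ has expected supremum at most $43pr^p\sqrt m$.

We may assume $S>0$ and $\|x_1\|\ge\dots\ge\|x_n\|$, so that $\|x_i\|^s\le S/i$. Split the indices into the blocks $2^k\le i<2^{k+1}$, $k\ge0$, and use $m=2^k$ and $r=(S/2^k)^{1/s}$. With $\delta:=\frac12-\frac ps\in(0,\frac12)$, the sum over the blocks is at most
\[
43pS^{p/s}\sum_{k\ge0:\,2^k\le n}2^{k\delta}\le43pS^{p/s}\frac{n^\delta}{1-2^{-\delta}}\le\frac{86p}\delta\sqrt n\,(S/n)^{p/s},
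\]
because $1-2^{-\delta}\ge\delta/2$. Finally, $86p/\delta=K$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Let $X_1',\dots,X_n'$ be an independent copy of the sample, with empirical measure $\mu_n'$, and take signs $\sigma_i$ independent of both samples. Put $B:=M_s(\mu_n)+M_s(\mu_n')$ and
\[
T_\sigma:=\frac1{\sqrt n\,B^{p/s}}\sup_{\phi\in\Phi}\sum_{i=1}^n\sigma_i\big(\phi(X_i)-\phi(X_i')\big)\ge0 .
\]
If $B=0$, the supremum vanishes and we set $T_\sigma:=0$. Let $T$ be the same quantity with all signs equal to $1$. Exchanging $X_i$ and $X_i'$ changes neither $B$ nor the joint law of the samples, so $T$ and $T_\sigma$ have the same law.

Fix both samples, with $B>0$. By Lemma \ref{lem:blocks}, applied to each sample, the mean of $T_\sigma$ over the signs is at most $2K$. Flipping $\sigma_i$ changes $T_\sigma$ by at most $c_i:=2(\|X_i\|^p+\|X_i'\|^p)/(\sqrt nB^{p/s})$. Since $M_{2p}(\nu)\le M_s(\nu)^{2p/s}$ for every probability measure $\nu$,
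\[
\sum_ic_i^2\le\frac{8\big(M_{2p}(\mu_n)+M_{2p}(\mu_n')\big)}{B^{2p/s}}\le16.
\]
Applying (C) and averaging over the samples, we see that $V:=(T-2K)^+$ satisfies $\P(V>t)\le e^{-t^2/8}$ for $t\ge0$. Thus $V^2/8$ is stochastically dominated by a standard exponential variable, and $\E e^{V^2/32}\le4/3$. As $T^2\le8K^2+2V^2$ and $K\ge2$,
\begin{equation}\label{eq:T}
\E\exp\Big(\frac{T^2}{25K^2}\Big)\le e^{8/25}\,\E e^{V^2/32}\le\frac43e^{8/25}<2 .
\end{equation}

It remains to remove the second sample. Let $\E'$ denote expectation over $X_1',\dots,X_n'$, and put $A:=\E'B=M_s(\mu_n)+M_s(\mu)>0$. We use Lemma \ref{lem:dual} and $\int\phi\,d\mu=\E'\int\phi\,d\mu_n'$, followed by Cauchy--Schwarz and the concavity of $t\mapsto t^{2p/s}$:
\[
\sqrt n\,\MW_p(\mu_n,\mu)^p\le2^{p-1}\E'\big[B^{p/s}T\big]\le2^{p-1}A^{p/s}\big(\E'T^2\big)^{1/2}.
\]
Hence $U:=\sqrt n\,\MW_p(\mu_n,\mu)^p/(C_{p,s}A^{p/s})$ satisfies $U^2\le\E'T^2/(25K^2)$. Jensen's inequality and \eqref{eq:T} give $\E e^{U^2}\le2$, which is \eqref{eq:main}. Markov's inequality gives the tail bound.
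\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
If $\mu=\delta_0$, the distance vanishes almost surely. Otherwise, in the notation above, $\E U^2\le\log\E e^{U^2}\le1$ and $\E A=2M_s(\mu)$. By Cauchy--Schwarz and concavity,
\[
\sqrt n\,\E\big[\MW_p(\mu_n,\mu)^p\big]=C_{p,s}\,\E\big[UA^{p/s}\big]\le C_{p,s}\big(2M_s(\mu)\big)^{p/s}\le2C_{p,s}M_s(\mu)^{p/s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:fin}, \ref{cor:expo} and \ref{cor:poly}]
By Section \ref{sec:rkhs}, Assumption \ref{ass} holds in all three cases. Since $L,d,n\ge1$, each stated expectation bound is at least $C/\sqrt n$, so it follows from Theorem \ref{thm:exp}. The two bounds in Corollary \ref{cor:poly} are ordered as stated because $2p\gamma\ge1+p\gamma$.

For the tails, $(2M)^{p/s}\le2(1+\sqrt M)$ and Theorem \ref{thm:conc} give
\begin{equation}\label{eq:tail}
\P\big(W\ge c(1+\sqrt M)\epsilon\big)\le2e^{-n\epsilon^2},
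\end{equation}
which is trivially true for $\mu=\delta_0$ as well. This event contains the events in \eqref{eq:fin1} and in Corollaries \ref{cor:expo} and \ref{cor:poly}. In those two corollaries, the first term on the right already exceeds $2e^{-n\epsilon^2}$. The same is true in \eqref{eq:fin1} if $n\epsilon^2\ge2$, and otherwise its second term exceeds $1$. Finally, \eqref{eq:fin2} follows from \eqref{eq:tail} and Markov's inequality $\P(M>M_s(\mu)+\tilde\epsilon)\le M_s(\mu)/\tilde\epsilon$.
\end{proof}

\section{Conclusion}

A moment of order $s>2p$ suffices for $\MW_p(\mu_n,\mu)^p$ to be of order at most $n^{-1/2}$ on any separable Hilbert space, with subgaussian tails after normalization by the true and empirical moments. Once the test function is separated from the direction, the Hilbert structure enters only through the identity $\E\|\sum_i\sigma_ix_i\|^2=\sum_i\|x_i\|^2$. This is why the finite dimensional case and the two RKHS cases need no separate treatment.

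\begin{thebibliography}{99}

\bibitem{BL} W.~Bednorz and R.~Lata{\l}a, \emph{On the boundedness of Bernoulli processes}, Ann. of Math., 180 (2014), pp.~1167--1203.

\bibitem{BoL} S.~Bobkov and M.~Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc., 261 (2019), no.~1259.

\bibitem{Boe} M.~T. Boedihardjo, \emph{Sharp bounds for max-sliced Wasserstein distances}, arXiv:2403.00666 (2024).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{CR} Y.~Chu and M.~Raginsky, \emph{A chain rule for the expected suprema of Bernoulli processes}, arXiv:2304.14474 (2023).

\bibitem{FG} N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015), pp.~707--738.

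\bibitem{GRS} N.~Golowich, A.~Rakhlin, and O.~Shamir, \emph{Size-independent sample complexity of neural networks}, arXiv:1712.06541 (2017).

\bibitem{HRW} R.~Han, C.~Rush, and J.~Wiesel, \emph{Max-sliced Wasserstein concentration and uniform ratio bounds of empirical measures on RKHS}, arXiv:2405.13153 (2024).

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk, 14 (1959), no.~2, pp.~3--86.

\bibitem{Lin} T.~Lin, Z.~Zheng, E.~Y. Chen, M.~Cuturi, and M.~I. Jordan, \emph{On projection robust optimal transport: sample complexity and model misspecification}, arXiv:2006.12301 (2020).

\bibitem{Mau} A.~Maurer, \emph{A vector-contraction inequality for Rademacher complexities}, in Algorithmic Learning Theory, Springer, 2016, pp.~3--17.

\bibitem{MZ} R.~Meir and T.~Zhang, \emph{Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res., 4 (2003), pp.~839--860.

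\bibitem{ORVW} J.~L. Montiel Olea, C.~Rush, A.~Velez, and J.~Wiesel, \emph{The out-of-sample prediction error of the square-root-LASSO and related estimators}, arXiv:2211.07608 (2022).

\bibitem{NSGK} S.~Nietert, R.~Sadhu, Z.~Goldfeld, and K.~Kato, \emph{Statistical, robustness, and computational guarantees for sliced Wasserstein distances}, arXiv:2210.09160 (2022).

\bibitem{NWR} J.~Niles-Weed and P.~Rigollet, \emph{Estimation of Wasserstein distances in the spiked transport model}, Bernoulli, 28 (2022), pp.~2663--2688.

\bibitem{Pan} D.~Panchenko, \emph{Symmetrization approach to concentration inequalities for empirical processes}, Ann. Probab., 31 (2003), pp.~2068--2081.

\bibitem{Tal} M.~Talagrand, \emph{Regularity of Gaussian processes}, Acta Math., 159 (1987), pp.~99--149.

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{WBX} J.~Wang, M.~Boedihardjo, and Y.~Xie, \emph{Statistical and computational guarantees of kernel max-sliced Wasserstein distances}, in Proc. 42nd International Conference on Machine Learning, PMLR 267, 2025, pp.~62373--62400.

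\end{thebibliography}

\end{document}
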